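# Network Coding for Emulating an Output-Queued Multicast Switch

Claude

*Autonomous unpublished manuscript*

*Abstract*— We ask how much speedup an $N\times N$ crossbar needs in order to reproduce the departures of a FIFO output-queued switch under every multicast arrival sequence. For unicast, a speedup of 2 is known to suffice. We show that for multicast with fanout splitting but no coding, the answer is $\Theta(\sqrt N)$, whether the departures must match exactly or only up to a fixed lag. We then let inputs XOR cells of different flows, and let outputs overhear cells not addressed to them. An online scheduler now achieves exact emulation with speedup $O(N^{1/4}\log^3N)$. With a large lag that depends only on $N$, speedup $O(N^{1/5}\log^3N)$ suffices. The exponent $1/5$ is optimal for linear codes: whatever the lag, every online linear scheme needs speedup $\Omega(N^{1/5}/\log^{2/5}N)$. Online nonlinear schemes still need speedup $\Omega(\log N/\log\log N)$. Thus coding replaces a factor of speedup that grows polynomially with the switch size. Buffers, computation and control information are unrestricted throughout.

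## I. INTRODUCTION

The output-queued switch is the usual benchmark for switch design, because it never leaves an output idle while a cell is waiting for it. A crossbar that reproduces its departures inherits its throughput and delay under any traffic. For unicast, Prabhakar and McKeown [4] showed that a crossbar with speedup 4 can do this, and Chuang *et al.* [5] lowered the speedup to 2. Emulation up to a bounded lag has also been studied, for instance in [6].

Multicast is harder. Marsan *et al.* [3] showed that some admissible multicast traffic cannot even be sustained without speedup. For emulation, copying each cell into unicast cells costs a speedup proportional to the largest fanout, which can be $N$. For a different architecture, the parallel packet switch, Iyer and McKeown [7] obtained a speedup of order $\sqrt N$.

Sundararajan *et al.* [1] discovered that network coding can substitute for speedup. They gave a traffic pattern that intra-flow coding serves with no speedup, and that needs speedup $3/2-1/N$ without coding. Kim *et al.* [2] pursued the question of how much speedup coding can replace. The gains established in these papers concern throughput, and they are constant factors.

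This paper takes up the same question for emulation of a FIFO output-queued switch. Unlike [1] and [2], we allow coding across flows, and we allow an output to store cells that it did not request. Our main contributions are:

1) We prove that without coding the required speedup is $\Theta(\sqrt N)$, for every lag.
2) We give a deterministic online XOR scheme with speedup $O(N^{1/4}\log^3N)$ and no lag, and one with speedup $O(N^{1/5}\log^3N)$ and lag $2^{O(N^{3/5}\log N)}$.
3) We prove that for every lag, online linear schemes need speedup $\Omega(N^{1/5}/\log^{2/5}N)$, and arbitrary online schemes need speedup $\Omega(\log N/\log\log N)$.

Hence linear coding saves a factor of $N^{3/10\pm o(1)}$ when a large enough lag is allowed, and at least $N^{1/4-o(1)}$ when none is. We know of no earlier polynomial lower bound for this problem, and of no earlier unbounded coding gain in the speedup of a crossbar. The results are asymptotic and worst-case. Our schemes use very long frames, and our lower bounds use very long bursts.

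Serving several receivers with one XOR, by exploiting what they already know, is the idea of index coding [8] and coded caching [9]. Coded caching with deadlines is studied in [10] and [11], where the caches are filled in advance. In a switch they must be filled online, through the same fabric, before the future demands are known. Section IV-B solves this problem. Sections IV-C and IV-D use caching designs from [9], [12] and [13]. The first half of our converse adapts the information transfer method of Pătraşcu and Demaine [14], and the second half bounds the help that overheard information can give.

Section II gives an informal example. Section III defines the model and settles the uncoded case. Section IV presents the coding schemes, and Section V proves the converse. Section VI lists what remains open.

## II. CODING HELPS TO MEET DEADLINES – AN EXAMPLE

Suppose many inputs simultaneously receive a burst for one output. The output cannot take in the whole burst as it arrives, so the inputs must replay most of it later. If the same cells also belong to a much longer burst for a second output, they must be replayed again, much later. Each time scale forces its own replay, and the multicast capability of the fabric is wasted.

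Coding can merge the replays. Suppose output 1 is waiting for cell $x$ and output 2 for cell $y$, both from the same input. If output 1 has overheard $y$ and output 2 has overheard $x$, then $x\oplus y$ serves both. The difficulty is that an output hears only a few of the $N$ inputs in each slot. It must choose what to overhear before it knows with whom it will be paired.

## III. THE MODEL AND THE SPEEDUP WITHOUT CODING

Time is divided into slots $0,1,2,\dots$, and $N\ge2$. At the start of a slot, at most one cell arrives at each input. A cell has a payload and a fanout, which is a set of outputs. No other restriction is placed on arrivals. All implied constants are absolute.

*Definition 1 (**Request**):* A request is a pair $(p,j)$, where $p$ is a cell and $j$ is in its fanout. In the *reference switch*, the request joins a FIFO queue at output $j$ in the arrival slot $a(p)$, with ties broken by input number. Every nonempty queue releases one request at the end of each slot. Given a *lag* $\Delta\ge0$, a request that is released in slot $d$ is *due* in slot $d+\Delta$. Its *span* is $d+\Delta-a(p)+1$.

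Due slots are known on arrival. At any one output they are distinct, and an earlier arrival is due earlier.

*Definition 2 (**Scheme**):* With speedup $s$, a positive integer, each slot has $s$ phases. In a phase, each input sends one *symbol*, which has the size of a payload and is a function of the payloads that have arrived at that input. Each output listens to at most one input. A *scheme* chooses these functions and connections online, from the arrival times and fanouts seen so far. Its choices are known to all ports, and buffers are unlimited.

A scheme is *uncoded* if every symbol is a payload. It is *linear* if payloads are vectors over a finite field and every symbol is a linear function of them.

*Definition 3 (**Emulation**):* A scheme *emulates with lag $\Delta$* if, for every arrival sequence and every request $(p,j)$, output $j$ can decode $p$ by the end of the due slot.

The outputs can then reproduce the departures of the reference switch, shifted by exactly $\Delta$.

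### A. A scheduling lemma

*Definition 4 (**Job, Load**):* A job consists of an input, a symbol, a set of outputs called its *listeners*, and an interval of slots. It must be specified by the start of that interval. A family of jobs has *load* $A\ge 1$ if, for every port and every interval $I$, at most $A|I|$ jobs involve that port and have their intervals inside $I$.

Loads add when families are merged.

*Lemma 1:* Suppose a family has load $A$, and every job has at most $n$ listeners. With any speedup $s>9A(1+\log_2n)$, an online scheduler can deliver every symbol to all its listeners within its interval.

*Proof:* Give priority to shorter intervals, breaking ties in a fixed way. In each phase, scan in order of priority the unfinished jobs whose intervals contain the current slot. Send a job if its input is free and at least half of its remaining listeners are free, and connect those listeners. A job is then sent at most $\Lambda=1+\log_2n$ times.

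Suppose a job $x$ with interval $I$ is not finished. The jobs of higher priority that compete with it lie, together with $x$, in an interval of length $3|I|$. So each port is involved in at most $3A|I|$ of these jobs. In each phase of $I$, one of the following holds.

- The input of $x$ is used by $x$ or by a job of higher priority. This happens in at most $3A\Lambda|I|$ phases.
- More than half of the remaining listeners of $x$ are taken by jobs of higher priority. Each output is so taken in at most $3A|I|$ phases. Hence this happens in at most $6A|I|$ phases for each of the at most $\Lambda$ successive sets of remaining listeners.

Therefore $s\le9A\Lambda$, a contradiction. ∎

### B. The uncoded switch

*Theorem 1:* For every lag $\Delta\ge0$, the least speedup with which an uncoded scheme emulates is $\Theta(\sqrt N)$. If fanouts have size at most $f$, it is $\Theta(\min\{f,\sqrt N\})$.

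*Proof:*

**Achievability:** We balance copying against broadcasting, as in [7]. Let $L=\min\{f,\lceil\sqrt N\rceil\}$. Serve the $L$ requests of each cell that are due first by unicast jobs, each running from the arrival slot to the due slot. These jobs have load $L$, so they need speedup $O(L)$.

If a cell has more than $L$ requests, also broadcast it to all outputs by the time its $L$-th request is due. A broadcast whose interval lies in $I$ accounts for $L$ requests due in $I$, so there are at most $N|I|/L$ of these. Apply Lemma 1 with the whole fabric regarded as one input and one output. The broadcasts need $O(N/L)$ further phases per slot, and they occur only if $L=\lceil\sqrt N\rceil$.

**Converse:** Let $\lambda=4s$ and $t=4s+1$, and suppose that $t\le f$ and $\lambda t\le N$. Put $D_k=(\Delta+1)(\lambda+1)^{k-1}$ and $M=D_{t+1}$. Each of $\lambda$ inputs receives a cell in each of the first $M$ slots. Use outputs named $(k,c)$, with $1\le k\le t$ and $c\in\mathbb Z_\lambda$. For every $k$, the cells arriving in $[mD_k,(m+1)D_k)$ are addressed to output $(k,m\bmod\lambda)$.

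Such a burst has $\lambda D_k$ cells. The reference switch clears it within $\lambda D_k$ slots, before the next burst for that output begins. In the first $2D_k$ slots from the start of the burst, the output hears at most $2sD_k=\lambda D_k/2$ symbols. So at least half of the cells of the burst must be sent at an age strictly between $D_k$ and $D_{k+1}$.

These ranges of ages are disjoint. Hence at least $t\lambda M/2$ transmissions occur in the first $2M$ slots. Only $2s\lambda M$ are possible, a contradiction. ∎

## IV. EMULATION WITH XOR CODING

*Theorem 2:* There are deterministic schemes, in which every symbol is an XOR of payloads, that emulate with:

(a) lag 0 and speedup $O(\sqrt f\log^3N)$, if fanouts have size at most $f$;

(b) lag 0 and speedup $O(N^{1/4}\log^3N)$;

(c) lag $2^{O(N^{3/5}\log N)}$ and speedup $O(N^{1/5}\log^3N)$.

Fix a positive integer $g\le\min\{N,2\sqrt N\}$. Call the $g^2$ requests of a cell that are due first *light* (all of them, if there are fewer), and call the rest *heavy*. We serve the two kinds separately. By Lemma 1, it is enough to describe jobs and bound their load.

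### A. Scales, windows and tags

Let $F\ge N$ be a power of 2, to be chosen separately for each kind. A *frame* is an interval $[mF,(m+1)F)$. A request is *short* if its span is less than $8F$, and *long* otherwise.

*Definition 5 (**Scale, Window**):* The scale of a long request is the power of 2, denoted $\ell$, with $8\ell\le\text{span}<16\ell$. If its arrival slot $a$ is in $[m\ell,(m+1)\ell)$, its window is $W=[(m+2)\ell,(m+3)\ell)$. We write $W^-$ and $W^+$ for the intervals of length $\ell$ just before and just after $W$.

Windows are unions of frames, and any two are nested or disjoint. Moreover,
$$W^-\subset(a,a+2\ell),\qquad W\subset(a+\ell,a+3\ell),\qquad W^+\subset(a+2\ell,a+4\ell).\tag{1}$$
All three intervals end before the request is due. We split the long requests into two *classes* by the parity of $\log_2\ell$. Within a class, distinct scales differ by a factor of at least 4.

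*Lemma 2:* (i) The short requests can be served by uncoded jobs of load $O(\log F)$.

(ii) Within a class, any two windows of the same output are equal or disjoint. At most $9|W|$ requests of one output have window $W$.

*Proof:* (i) For each cell and each $k<\log_2(8F)$, send the cell during $[a,a+2^k)$ to the outputs whose requests have span in $[2^k,2^{k+1})$. The load at an input is at most $\log_2(8F)$. The jobs inside $I$ serve requests that are due in an interval of length $2|I|$, so the load at an output is at most 2.

(ii) Suppose slot $\tau$ lies in the windows of two requests of one output, with scales $\ell\ge4\ell'$. By (1), the first request arrived before $\tau-\ell$ and is due no earlier than $\tau+5\ell$. The second arrived after $\tau-3\ell'$ and is due before $\tau+15\ell'$. This contradicts the FIFO order. Finally, the requests with window $W$ have distinct due slots in an interval of length $9|W|$. ∎

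From now on we treat one kind and one class at a time. Let $n_{ij}(W)$ count the requests under consideration from input $i$ to output $j$ with window $W$. This number is known before $W$ begins. For a frame $\phi$, put $r_{ij}(\phi)=n_{ij}(W)/|W|$ if $j$ has a window $W\supseteq\phi$, and $r_{ij}(\phi)=0$ otherwise. Lemma 2 gives
$$\sum_i r_{ij}(\phi)\le9.\tag{2}$$

The next lemma is a standard rounding argument, in the spirit of [15]. It takes the place of random choices.

*Lemma 3:* Given $m$ subsets of a finite set, and a finite set $\Omega$ of *tags*, we can tag all but at most $m|\Omega|$ elements so that each given subset $B$ has at most $|B|/|\Omega|$ elements with any one tag.

*Proof:* Consider the constraints $x_{e\omega}\ge0$, $\sum_\omega x_{e\omega}=1$ for each element $e$, and $\sum_{e\in B}x_{e\omega}=|B|/|\Omega|$ for each $B$ and $\omega$. They define a nonempty polytope. At a vertex, the number of nonzero coordinates exceeds the number of elements by at most $m|\Omega|$. So all but at most $m|\Omega|$ elements have a single nonzero coordinate, which names their tag. ∎

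At the end of each frame, each input applies Lemma 3 to the cells that it received in that frame, with the following subsets:

- (T1) all these cells;
- (T2) for each $j$ and $W$, those with a request under consideration for $j$ with window $W$;
- (T3) for each $\ell$, those for which the smallest scale of a request under consideration is $\ell$.

The spans of requests for one output that arrive in one frame differ by at most $NF$, so these requests have at most $2N$ scales. Hence at most $5N^2$ of the subsets are nonempty.

We always take $F\ge5N^3|\Omega|$. The untagged cells are broadcast to all outputs during the next frame, which serves their long requests at load 1. They remain counted in $n_{ij}(W)$, but take no further part.

### B. Light requests

The input XORs cells for tuples of outputs, in proportions set by the current demand. When a cell cannot be served in this way, it is sent uncoded, and a few tuples that were recently in use overhear it. These tuples can then be used at the larger scales of the same cell. A maximal inequality shows that the demand cannot change enough, from scale to scale, to make such repairs frequent.

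*Proposition 4.1:* For every $\Delta\ge0$, the light requests can be served by XOR jobs of load $O(g\log^2N)$.

*Proof:*

**Labels and tags.** A *label* is an element of $\mathcal Z=\{0,1,\dots,N\}^g$, where 0 is a dummy output. Choose a prime $\rho$ with $|\mathcal Z|\le\rho\le2|\mathcal Z|$, and identify $\mathcal Z$ with a subset of $\mathbb Z_\rho$. Let $\gamma=\lceil\log_2N\rceil$. A tag is a list of $\gamma$ affine maps $h_1,\dots,h_\gamma$ from $\mathbb Z_\rho$ to itself, constant maps included. For a cell with this tag, the *rank* of a label $Z$ is $\min_ch_c(Z)\in\{0,\dots,\rho-1\}$.

Let $F$ be the least power of 2 that is at least $5N^3|\Omega|$ and at least $N(N+1)^{g+1}$. Then $\log F=O(g\log^2N)$, so Lemma 2 handles the short requests. Fix a class of long requests and an input $i$.

**Demand distributions.** Call a frame $\phi\subseteq W$ *open* for the window $W$ if
$$\sum_{W':\ \phi\subseteq W'\subseteq W}\ \sum_j\frac{n_{ij}(W')}{|W'|}\le6g^2.$$
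This can be tested at the start of $\phi$. The requests at input $i$ with windows inside $W$ belong to at most $3|W|$ cells. So the left side has average at most $3g^2$ over the frames of $W$, and at least half of these frames are open.

Put $\pi_{i\phi}(j)=r_{ij}(\phi)/(6g^2)$ if $\phi$ is open for the window of $j$ that contains it, and $\pi_{i\phi}(j)=0$ otherwise. Applying the definition to the largest window for which $\phi$ is open shows that these numbers sum to at most 1. Give the remaining mass to the dummy. Let $\nu_{i\phi}=\pi_{i\phi}^{\otimes g}$, a distribution on labels. Let $\bar\nu_W$ be the average of $\nu_{i\phi}$ over the frames that are open for $W$.

A cell *selects* the label $Z$ in $W$ if its rank of $Z$ is less than $\lfloor3\rho\,\bar\nu_W(Z)\rfloor$. For a uniformly random tag,
$$\Pr[Z\text{ is selected}]\le3\gamma\,\bar\nu_W(Z),\qquad\Pr[\text{no label is selected}]\le1/N.\tag{3}$$
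The first bound is a union bound. For the second, we may assume that all thresholds are below $\rho$. Under one random affine map, the labels fall below their thresholds pairwise independently, and the expected number that do is at least $3-|\mathcal Z|/\rho\ge2$. By Chebyshev's inequality, none does with probability at most $1/2$. The $\gamma$ maps are independent.

**The jobs.** A cell will come to *hold* certain labels. Whenever it holds $Z$, all outputs that appear in $Z$ know its payload. Initially it holds none.

*Coded jobs.* At the start of frame $\phi$, for every $T\in\{0,\dots,N\}^{g+1}$, create
$$\left\lceil36\gamma gF\,\pi_{i\phi}^{\otimes(g+1)}(T)\right\rceil$$
jobs with interval $\phi$, whose listeners are the outputs in $T$. Fill the positions of these jobs one at a time. At a position $m$ with $T_m=j\ne0$, let $Z$ be $T$ with entry $m$ deleted. Consider the cells at input $i$ that hold $Z$ and have an unmarked request for $j$ whose window contains $\phi$. If there are any, take one whose rank of $Z$ is least, and mark its request. The symbol is the XOR over all filled positions.

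Output $T_m$ appears in the label used at every other position. It can therefore cancel those cells and decode its own.

*Repair jobs.* At the end of a window $W$, examine each tagged cell with a request whose window is $W$. If the cell selects at least one label in $W$, and already holds all the labels that it selects, do nothing. Otherwise, send it uncoded during $W^+$. The listeners are the outputs that request it with window $W$, together with all outputs in the selected labels that it does not yet hold. At the end of $W^+$, the cell *acquires* these labels, and it holds them from then on.

**Every request is served.** Consider a request $(p,j)$ of a tagged cell, with window $W$, for which no repair job is created. Then $p$ selects and holds some label $Z$. It acquired $Z$ at a scale of at most $|W|/4$. By (1), it has held $Z$ throughout $W$.

The number of positions in $W$ that are offered to output $j$ with label $Z$ is at least
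$$(g+1)\cdot36\gamma gF\cdot\frac{n_{ij}(W)}{6g^2|W|}\cdot\frac{|W|}{2F}\,\bar\nu_W(Z)\ \ge\ 3\gamma\,n_{ij}(W)\,\bar\nu_W(Z).$$
By (T2) and (3), the right side bounds the number of requests from $i$ to $j$ with window $W$ whose cells select $Z$.

If $(p,j)$ were never marked, each of these positions would be filled by a different request, whose cell gives $Z$ a rank no larger than $p$ does. All those cells select $Z$, and together with $p$ they exceed the bound. So $(p,j)$ is marked, and is served in $W$.

**Load of the coded jobs.** In one frame, an input has at most $36\gamma gF+F$ coded jobs. By (2), output $j$ listens to at most
$$36\gamma g(g+1)F\sum_i\pi_{i\phi}(j)+F=O(\gamma F).$$

**Load of the repair jobs.** Fix an interval $I$, and consider the repair jobs with $W^+\subseteq I$. Let $I^*$ be the interval of length $4|I|$ that ends where $I$ ends. It contains the windows $W$ of these jobs and the arrival frames of their cells. Sums over $\phi$ below range over the frames in $I^*$.

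By Lemma 2, an output is a requester in at most $36|I|$ of these jobs. By (T2) and (3), an input has at most $4|I|g^2/N\le16|I|$ jobs for cells that select no label. Every other use of a port is due to the acquisition of a label, so it remains to count acquisitions.

Let $\nu^*_{i\phi}(Z)$ be the largest average of $\nu_{i\phi'}(Z)$ over a run of consecutive frames $\phi'$ in $I^*$ that starts at $\phi$. For every $y>0$,
$$\#\{\phi:\nu^*_{i\phi}(Z)>y\}\le\frac1y\sum_\phi\nu_{i\phi}(Z).$$
This is the one-sided Hardy–Littlewood maximal inequality. It follows by covering these frames greedily, from the left, with disjoint runs of average greater than $y$. Put $\varepsilon=1/(N|\mathcal Z|)$ and integrate over $y\in[\varepsilon,1]$ to obtain
$$F\sum_\phi\nu^*_{i\phi}(Z)\le4\varepsilon|I|+\ln(1/\varepsilon)\,F\sum_\phi\nu_{i\phi}(Z).\tag{4}$$

Suppose a cell arrives in frame $\phi$ and has a window $W\subseteq I^*$. The run from $\phi$ to the end of $W$ has length at most $3|W|$, and at least half of $W$ is open. Hence $\bar\nu_W(Z)\le6\nu^*_{i\phi}(Z)$.

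So a cell from frame $\phi$ can acquire $Z$ in these jobs only if its rank of $Z$ is less than $\lfloor18\rho\,\nu^*_{i\phi}(Z)\rfloor$. It acquires $Z$ at most once. By (T1), the number of acquisitions of $Z$ at input $i$ is at most $18\gamma$ times the right side of (4).

For an input, sum this bound over all $Z$. For an output $j$, sum it over all $i$ and all $Z$ containing $j$, using
$$\sum_i\sum_{Z\ni j}\nu_{i\phi}(Z)\le g\sum_i\pi_{i\phi}(j)\le2.$$
In both cases the total is $O(\gamma\ln(1/\varepsilon)|I|)=O(|I|\,g\log^2N)$. ∎

### C. Heavy requests

A cell with a heavy request also has $g^2$ requests that are due no later. Such cells are therefore scarce, and every output can afford to overhear a fixed share of all of them. We use the placement delivery arrays of [12], in the following form.

*Definition 6 (**Design**):* A $(q,R)$-design is a family $(S_\sigma)_{\sigma\in\Omega}$ of sets of outputs, with two properties. Each output lies in at most $q|\Omega|$ of the sets. The pairs $(\sigma,j)$ with $j\notin S_\sigma$ are partitioned into at most $R|\Omega|$ nonempty *groups*, such that $j\in S_{\sigma'}$ whenever $(\sigma,j)$ and $(\sigma',j')$ are distinct pairs in one group.

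*Proposition 4.2:* Given a $(q,R)$-design, let $F$ be the least power of 2 that is at least $5N^3|\Omega|$. The long heavy requests can be served by XOR jobs of load $O(g+qN/g^2+R/g)$.

*Proof:* Fix a class.

**Concentrated demand.** Call a request *excess* if at least $|W|/g$ earlier requests have the same input, output and window $W$. In its arrival slot, send each cell uncoded to the outputs for which its requests are excess.

The requests for output $j$ that arrive in one slot have spans differing by less than $N$. Within the class, they therefore share one window. By Lemma 2, at most $9g$ inputs have excess requests for $j$ with that window. So these jobs have load at most $9g$. Remove the excess requests from consideration. Now $r_{ij}(\phi)\le2/g$ always holds.

**Placement.** Tag the cells with elements of $\Omega$, as in Section IV-A. Suppose a cell has tag $\sigma$, and $W$ is the shortest window of its remaining requests. Send it uncoded to $S_\sigma$ during $W^-$. By (1), this ends before any of those windows begins. The load at an input is at most 2.

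If $W^-\subseteq I$, then the $g^2$ light requests of the cell are due in a fixed interval of length $18|I|$. So the whole switch has at most $18N|I|/g^2$ such cells, tagged or not. They form a disjoint union of sets of type (T3), and therefore an output listens to at most a fraction $q$ of them. The load at an output is at most $18qN/g^2$.

**Delivery.** Let $j\notin S_\sigma$. By (T2), at most $n_{ij}(W)/|\Omega|$ requests from $i$ to $j$ have window $W$ and tag $\sigma$. Spread them evenly over the frames of $W$, so that frame $\phi$ receives at most $Fr_{ij}(\phi)/|\Omega|+1$.

In each frame, each input does the following for each group. It XORs one assigned cell from every pair $(\sigma,j)$ of the group that has one left, and sends the result to the corresponding outputs. It repeats this until no assigned cell is left. By Definition 6, each listener knows all the other cells in the XOR.

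There are at most $N|\Omega|\le F$ groups. So in one frame an input has at most $2RF/g+F$ jobs. By (2), an output has at most $9F+N|\Omega|\le10F$. ∎

### D. Proof of Theorem 2

(a) We may assume $f\le N$. Take $g=\lceil\sqrt f\rceil$. All requests are light, so Proposition 4.1 and Lemma 1 apply.

(b) By adding idle ports, assume that $N=g^4$. We use a variant of the design on pairs in [13]. Name the outputs by pairs $(x,y)\in\{1,\dots,g^2\}^2$. A tag $\sigma$ is a pair $(B_1,B_2)$ of $g$-element subsets of $\{1,\dots,g^2\}$, and
$$S_\sigma=\{(x,y):x\in B_1\text{ or }y\in B_2\}.$$
Put $(\sigma,(x,y))$ in the group named $(B_1\cup\{x\},B_2\cup\{y\})$. Distinct pairs in one group have outputs that differ in some coordinate, and this gives the property in Definition 6. We may take $q=2/g$ and $R=g^2$, since $\binom{g^2}{g+1}\le g\binom{g^2}{g}$.

Proposition 4.2 now gives load $O(g)$. Here $\log F=O(g\log N)$, so the short heavy requests add load $O(g\log N)$. With Proposition 4.1, the total load is $O(g\log^2N)$. Apply Lemma 1.

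(c) Assume that $N=g^5$, and use the design of [9]. The sets $S_\sigma$ are all the sets of $g^3$ outputs, and the group of $(\sigma,j)$ is named $S_\sigma\cup\{j\}$. We may take $q=g^{-2}$ and $R=g^2$, so Proposition 4.2 again gives load $O(g)$.

With the frame length $F$ of that proposition, put $\Delta=8F=2^{O(g^3\log N)}$. Then no heavy request is short. Proposition 4.1 and Lemma 1 complete the proof. ∎

## V. THE LIMITS OF CODING

*Theorem 3:* Let $\Delta\ge0$ be arbitrary, and suppose that a scheme emulates with lag $\Delta$ and speedup $s$.

(a) If the scheme is linear, then $s=\Omega(N^{1/5}/\log^{2/5}N)$.

(b) For every scheme, $s=\Omega(\log N/\log\log N)$ as $N\to\infty$.

We again use bursts on many time scales. This time their destinations are random, so that an output cannot tell what is worth overhearing.

### A. The traffic pattern

Let $\lambda=8s$, $b=2\lambda$, $t=16s$ and $M=(\Delta+1)b^t$. Two more integers, $\mu\ge1$ and $K$, will be chosen later. We assume that
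$$\lambda\mid K,\qquad K\ge8sb,\qquad N\ge8tK\mu.\tag{5}$$
We use $K$ inputs, divided into *teams* of $\lambda$. Each receives a cell in every slot of $[0,M)$.

Divide $[0,M)$ repeatedly into $b$ equal intervals, to form a tree of depth $t$. For a node $v$, write $|v|$ for its length. The first $\lambda$ children of an internal node are called *early*.

For every internal node $v$, every early child $u$ of $v$, and every team, draw $\mu$ outputs. All draws are independent and uniform. We call these the *draws of $v$*. Each one *starts* with $u$, and *occupies* its output for $\lambda|u|$ slots. It is *valid* if no other draw occupies the same output in its first slot. At most $tK\mu$ draws occupy outputs in any slot, so a draw is valid with probability at least $7/8$.

For each valid draw, add its output to the fanouts of all $\lambda|u|$ cells that the team receives during $u$. A cell whose fanout remains empty is withheld. We still give it a payload, which the scheme never uses.

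Valid draws occupy an output at disjoint times. So the reference switch clears each burst within $\lambda|u|$ slots. Since $\Delta<|u|$, *the whole burst is due within $v$*. Also, everything that the scheme does before a given slot depends only on the draws that start before that slot.

Let the payloads be independent and uniform, and measure entropy in units of one payload. Let $i$ be a uniformly random one of the $K$ inputs. Entropies are computed with $i$ and the draws fixed, and $\mathbb E$ averages over $i$ and the draws. We use the following notation for input $i$.

- $X_v$ denotes the payloads that arrive during $v$. Those arriving after $v$ are $X_{>v}$, and $X_{\ge v}=(X_v,X_{>v})$.
- $C_v$ denotes the symbols sent during $v$. For a child $u$ of $v$, those sent in $v$ before $u$ and after $u$ are $C_{v,<u}$ and $C_{v,>u}$.
- $Y_j(\tau)$ denotes the symbols that output $j$ has heard from $i$ before slot $\tau$.

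For any quantity indexed by a slot, the index $v$ stands for the first slot of $v$.

### B. Overheard information must be used heavily

Let $P_0,\dots,P_M$ be auxiliary variables, which may depend on $i$ and the draws. We require that $P_\tau$ be a function of the payloads arriving at $i$ before $\tau$, and that it determine $P_{\tau-1}$. Put $P=P_M$ and
$$\alpha(v,j)=I\big(C_v;Y_j(v)\mid X_{\ge v},P_v\big).$$
Let $\mathcal A$ be the sum of $\alpha(v,j)$ over all internal nodes $v$, and over the $\lambda\mu$ draws $j$ of $v$ for the team of $i$.

*Lemma 4:* For any scheme that emulates, if $\mathbb E H(P)\le M/16$, then $\mathbb E\mathcal A\ge3\mu tM/16$.

*Proof:* For a child $u$ of $v$, define
$$\theta(u)=|u|-H(X_u\mid C_{v,>u},X_{>u},P)\ge0.$$
This measures how much of $X_u$ is replayed later in $v$ or revealed by $P$. We first bound the sum of these quantities.

Put $h(v)=H(C_v\mid X_{\ge v},P)$. Expand $H(X_v,C_v\mid X_{>v},P)$ by the chain rule, from the last child to the first:
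$$\begin{aligned}H(X_v\mid X_{>v},P)+h(v)&=\sum_u\big[H(X_u\mid C_{v,>u},X_{>u},P)+H(C_u\mid C_{v,>u},X_{\ge u},P)\big]\\&\le|v|-\sum_u\theta(u)+\sum_uh(u).\end{aligned}$$
Over one level of the tree, the terms $H(X_v\mid X_{>v},P)$ sum to at least $M-H(P)$. Over all levels, the terms $h$ telescope, and their sum over the leaves is at most $sM$. Hence
$$\mathbb E\sum_u\theta(u)\le t\,\mathbb EH(P)+sM\le tM/8.\tag{6}$$

Now take a draw $j$ for the team of $i$, at an early child $u$ of $v$. Let $Y'$ be the symbols that $j$ hears from $i$ between the start of $v$ and the end of $u$.

The draw is uniform and independent of the schedule before $u$. So on average at most $s|v|/K$ of these symbols come before $u$. During $u$, the output hears at most $s|u|$ symbols from the whole team, and hence on average at most $s|u|/\lambda$ from $i$. Thus $\mathbb EH(Y')\le|u|/4$.

Suppose the draw is valid. Symbols from other inputs do not depend on the payloads of $i$, so $X_u$ is a function of $Y_j(v)$, $Y'$ and $C_{v,>u}$. With $B=(C_{v,>u},X_{>u},P_v)$, we get
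$$|u|-\theta(u)\le H(X_u\mid B)\le I(X_u;Y_j(v)\mid B)+H(Y').$$
Since $X_{\ge v}$ is independent of $(Y_j(v),P_v)$,
$$I(X_u;Y_j(v)\mid B)\le I(X_{\ge v},C_v;Y_j(v)\mid P_v)=\alpha(v,j).$$
Taking expectations, and recalling that the draw is valid with probability at least $7/8$, we obtain
$$\tfrac58|u|\le\mathbb E\theta(u)+\mathbb E\alpha(v,j).$$
The early children have total length $tM/2$. Summing over the draws and using (6) gives $\mathbb E\mathcal A\ge\mu\left(\frac5{16}-\frac18\right)tM$. ∎

*Proof of Theorem 3(b):* Take $\mu=1$ and $K=sb^t$, and let the $P_\tau$ be constant. Suppose that $N\ge8tK$, so that (5) holds. A team has at most $b^t$ draws, and for each of them $\mathbb E\alpha(v,j)\le\mathbb EH(Y_j(v))\le sM/K$. So $\mathbb E\mathcal A\le M$, which contradicts Lemma 4. Hence $N<8tK=2^{O(s\log(2s))}$. ∎

### C. Linear codes cannot use it so heavily

For a linear scheme, identify each linear function of the payloads with the space of linear functionals that it determines. Its entropy is the dimension of this space, normalized so that one payload has dimension 1. For subspaces $U$, $V$ and $Q$,
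$$I(U;V\mid Q)=\dim\big((U+Q)\cap(V+Q)\big)-\dim Q.$$
Let $O_\tau$ be the space determined by the payloads arriving at $i$ before slot $\tau$. Put $\kappa=\lceil\log_2((s+9)b)\rceil$.

*Lemma 5:* Let the scheme be linear, and let $K=16s\lambda\mu$. The variables $P_\tau$ can be chosen so that $\mathbb EH(P)\le M/16$ and $\mathbb E\mathcal A\le(\kappa s+8)tM$.

We put into $P$ the information that many outputs know. The rest is arranged in a chain of subspaces of geometrically growing size. Each draw moves what its output knows one step down the chain. This barely enlarges the subspaces, but it lowers the position of the transmitted symbols by about $\alpha(v,j)$. Passing to the next level of the tree raises that position by only $\kappa$ per symbol.

*Proof:*

**Choice of $P$.** Let $\delta=1/(\lambda\mu)$ and $P_0=0$. Let $P_\tau$ minimize
$$\Psi_\tau(Q)=\frac1N\sum_jH(Y_j(\tau)\mid Q)+\delta H(Q)$$
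over the subspaces with $P_{\tau-1}\subseteq Q\subseteq O_\tau$, with ties broken by a fixed rule. Minimality gives
$$\frac1N\sum_jI(V;Y_j(\tau)\mid P_\tau)\le\delta H(V\mid P_\tau)\qquad\text{whenever }P_\tau\subseteq V\subseteq O_\tau.\tag{7}$$
Since $Q=P_{\tau-1}$ is allowed, the minimum grows by at most $1/N$ each time some output hears a symbol from $i$. This happens at most $NsM/K$ times on average. Hence $\delta\,\mathbb EH(P)\le sM/K$, that is, $\mathbb EH(P)\le M/16$.

**The chains.** We give each node $v$ a chain $P_v\subseteq V_0\subseteq V_1\subseteq\cdots\subseteq O_v$, with $V_m=O_v$ for large $m$. It will depend only on $i$, on the draws of proper ancestors of $v$, and on draws that start before $v$. It will satisfy
$$\mathbb EH(V_m\mid P_v)\le2^m|v|\qquad\text{for all }m\ge0.\tag{8}$$
At the root, all these spaces are zero.

Let $U\subseteq O_v$ be the space obtained from $C_v$ by deleting the terms in $X_{\ge v}$ and then adding $P_v$. Define the potential
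$$\Phi(v)=\sum_{m\ge0}H(C_v\mid X_{\ge v},V_m)=\sum_{m\ge0}\big[\dim U-\dim(U\cap V_m)\big].$$

**Processing the draws.** Take the $\lambda\mu$ draws of $v$ for the team of $i$ in a fixed order. For a draw $j$, put $Y=Y_j(v)+P_v$, and replace the current chain by
$$\tilde V_m=V_m+(V_{m+1}\cap Y).$$
This is again a chain, since $V_m\subseteq\tilde V_m\subseteq V_{m+1}$.

The draw is uniform. It is independent of the current chain, of $P_v$, and of the family $Y_1(v),\dots,Y_N(v)$. So (7) gives
$$\mathbb EH(\tilde V_m\mid P_v)\le\mathbb EH(V_m\mid P_v)+\delta\,\mathbb EH(V_{m+1}\mid P_v).$$
Each draw thus multiplies the bound in (8) by at most $1+2\delta$. Since $(1+2\delta)^{1/\delta}<8$, we have $\mathbb EH(V_m\mid P_v)\le8\cdot2^m|v|$ throughout.

Let $G=U\cap Y$, so that $\alpha(v,j)=\dim G-\dim P_v$. The space $U\cap\tilde V_m$ contains both $U\cap V_m$ and $G\cap V_{m+1}$, and these two intersect in $G\cap V_m$. Therefore
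$$\dim(U\cap\tilde V_m)-\dim(U\cap V_m)\ge\dim(G\cap V_{m+1})-\dim(G\cap V_m).$$
Summing over $m$, we find that the potential falls by at least
$$\dim G-\dim(G\cap V_0)\ge\alpha(v,j)-I(V_0;Y_j(v)\mid P_v).$$
By (7), the last term has expectation at most $8\delta|v|$. Let $(V'_m)$ and $\Phi'(v)$ be the chain and the potential after all $1/\delta$ draws. Then
$$\mathbb E\sum_{\text{draws }j}\alpha(v,j)\le\mathbb E\Phi(v)-\mathbb E\Phi'(v)+8|v|.\tag{9}$$

**Passing to the children.** For a child $u$ of $v$, let $X_{v,<u}$ be the payloads that arrive in $v$ before $u$. Define the chain of $u$ by $V^u_m=P_u$ for $m<\kappa$, and
$$V^u_{m+\kappa}=V'_m+P_u+X_{v,<u}+C_{v,<u}\qquad(m\ge0).$$
This chain ends at $O_u$, and depends only on the permitted draws. It satisfies (8), because
$$\mathbb EH(V^u_{m+\kappa}\mid P_u)\le(8\cdot2^m+1+s)|v|\le2^{m+\kappa}|u|.$$
The first $\kappa$ terms of $\Phi(u)$ are each at most $s|u|$. For the other terms, the chain rule gives
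$$\sum_uH(C_u\mid X_{\ge u},V^u_{m+\kappa})\le\sum_uH(C_u\mid X_{\ge v},V'_m,C_{v,<u})=H(C_v\mid X_{\ge v},V'_m).$$
Hence $\sum_u\Phi(u)\le\Phi'(v)+\kappa s|v|$.

Combine this with (9) and sum over the internal nodes. The potentials telescope. The root has potential zero, and the leaves have nonnegative potential. Therefore $\mathbb E\mathcal A\le(\kappa s+8)tM$. ∎

*Proof of Theorem 3(a):* Take $\mu=6(\kappa s+8)$ and $K=16s\lambda\mu$. If $N\ge8tK\mu$, then (5) holds, and Lemmas 4 and 5 give $3\mu/16\le\mu/6$, which is false. Hence
$$N<8tK\mu=2^{14}s^3\mu^2=O\big(s^5\log^2(2s)\big).\qquad∎$$

*Remark 1:* The fanouts in the last proof have size at most $t\mu=O(s^2\log(2s))$. So if fanouts are limited to $f$, where $2\le f\le N^{2/5}$, linear schemes need speedup $\Omega(\sqrt{f/\log f})$. In this range Theorem 2(a) is optimal among linear schemes up to a power of $\log N$, while uncoded schemes need speedup $\Theta(f)$.

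*Remark 2:* In the patterns of Theorems 1 and 3, the $M$ slots of arrivals bring at most $M$ cells to any input and at most $M$ requests to any output. The lower bounds are caused by bursts, and no port is oversubscribed on average.

## VI. CONCLUSIONS

We have determined, up to logarithmic factors, how much speedup online linear coding replaces when a multicast crossbar must follow a FIFO output-queued switch within a sufficiently large fixed lag. The requirement falls from $N^{1/2}$ to $N^{1/5}$, and XORs of overheard cells are enough to reach this exponent. A polynomial gain remains when no lag is allowed.

Two gaps are left. For exact emulation with linear codes, the exponent lies between $1/5$ and $1/4$. In our scheme, the loss comes only from the number of tags in the design used for heavy requests. For nonlinear codes, our lower bound is only $\Omega(\log N/\log\log N)$, because Lemma 5 relies on intersections of subspaces. It would also be useful to know how much of the gain survives when buffers and computation are limited.
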